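# Deterministic Approximation of General Dynamic Lot Sizing Models Within a Fixed Factor Takes Θ(n log log n) Algebraic Operations

Claude

*Autonomous unpublished manuscript*

Federgruen and Tzur (1991) solve the general dynamic lot size model with $n$ periods in $O(n\log n)$ time. We determine how much of this work can be saved by accepting an optimality gap. Parameters are nonnegative reals, algorithms are deterministic, and work is the worst-case number of arithmetic operations and comparisons (the algebraic computation tree model).

For $0<\varepsilon\le1$, finding a plan within a factor $1+\varepsilon$ of the optimum takes $\Theta(n\log\log n+n\log\min\{n,1/\varepsilon\})$ operations. Every fixed ratio greater than one takes $\Theta(n\log\log n)$, and every linear-time heuristic in this model has worst-case ratio $\Omega(\log\log n)$.

A method that must serve every horizon $t\le n$, as the forward algorithm does, needs $\Omega(n\log n)$ operations however large the permitted ratio.

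(DYNAMIC LOT SIZING MODELS; HEURISTICS; LOWER BOUNDS; ALGEBRAIC COMPUTATION TREES)

In the dynamic lot size model of Wagner and Whitin (1958), known demands for one item must be met over $n$ periods at minimum total setup, unit order and holding cost. We study its general form, in which all parameters may vary over time. Federgruen and Tzur (1991), Wagelmans et al. (1992) and Aggarwal and Park (1993) independently found $O(n\log n)$ solution methods. The first of these is a forward algorithm, which solves every shorter horizon on its way to $n$. It runs in linear time when setup costs are nondecreasing or when there is no speculative motive for holding stock.

Federgruen and Tzur use these bounds to argue against the familiar heuristics, which lose much in cost and save little in time. Their argument leaves room for a better heuristic, say a linear-time one that is always within 1% of the optimum, or at least within a factor of 100. We prove the following for nonnegative data and deterministic algorithms that handle the data by $+,-,\times,\div$ and comparisons.

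(a) For $0<\varepsilon\le1$, the ratio $1+\varepsilon$ can be guaranteed with $O(n\log\log n+n\log\min\{n,1/\varepsilon\})$ operations, and this order is optimal.

(b) Guaranteeing a ratio $\rho$ takes $\Omega((n\log\log n)/\rho)-O(n)$ operations. Hence no algorithm with $o(n\log\log n)$ operations has a bounded ratio.

(c) Guaranteeing any finite ratio for all horizons $t\le n$ takes $\Omega(n\log n)$ operations. For this task the algorithm of Federgruen and Tzur is optimal even among heuristics.

To our knowledge, no method faster than the exact ones was known to guarantee a constant ratio in the general model, and no superlinear lower bound was known for approximation. Part (a) also implies that exact solution takes $\Omega(n\log n)$ operations, but we claim novelty only for the approximate problem. The hard instances have unit costs and demands of enormous range; §6 discusses this and the other limits of the results.

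The term $\log\log n$ has a simple origin. For one horizon, only $O(\log n)$ orders of magnitude of the setup costs matter, and it takes $O(\log\log n)$ comparisons to place a period among them. Within one class, Federgruen and Tzur's dominance test for nondecreasing setup costs leaves a list that is already sorted. This gives the upper bound. For the lower bounds we show that a fast algorithm must follow the same path on two instances and on a third, much cheaper one, which takes its setup costs from the first and its unit costs from the second. The main tool is a bound of $2^{O(\sigma+m)}$ on the number of vertices of the Newton polytope of a polynomial in $m$ variables computed in $\sigma$ steps.

Worst-case ratios of the classical heuristics were studied by Axsäter (1982) and Bitran et al. (1984). Axsäter (1985) and van den Heuvel and Wagelmans (2010) prove a lower bound of 2 for rules that ignore future demand. Those bounds restrict the information available to a heuristic, whereas ours restrict its running time. Approximation in algebraic computation trees has been studied by Das et al. (1997) for Euclidean tours and trees, and by Cucker and Grigoriev (1999) for piecewise polynomial functions.

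Several of our ideas are borrowed. Widely separated inputs appear in Moran et al. (1985). Grigoriev (1999) combines leading terms with the Baur–Strassen theorem. Exchanging parts of two inputs is the rectangle argument of communication complexity (Yao 1979). Koiran et al. (2015) relate Newton polygons to arithmetic circuits. We have not found the vertex bound in the literature; its proof adapts the Sard-type argument for asymptotic critical values (Kurdyka et al. 2000).

In §1 we fix the notation and the model of computation. The approximation algorithm is given in §2. In §3 we develop the exchange argument, which is applied to a single horizon in §4 and to all horizons in §5. §6 discusses scope, and the Appendix proves the vertex bound.

## 1. Notation and Preliminaries

Period $i$ has demand $d_i$, setup cost $K_i$, unit order cost $c_i$ and unit holding cost $h_i$, all nonnegative. Let

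$$H(i)=h_1+\dots+h_i,\qquad C(i)=c_i-H(i-1),\qquad c_{ij}=C(i)+H(j-1)\quad(i\le j).$$

Thus $c_{ij}$ is the cost of ordering a unit in period $i$ and holding it until period $j$. Logarithms are to base 2, and $n\ge4$.

A *plan* for horizon $t$ is a set $S\subseteq\{1,\dots,t\}$ of setup periods. As in Federgruen and Tzur's recursion we require $1\in S$, which is automatic when $d_1>0$. The cost of $S$ is

$$\sum_{i\in S}K_i+\sum_{j\le t}d_j\min\{c_{ij}:i\in S,\ i\le j\},\tag{1}$$

and $F(t)$ denotes the minimum of (1).

An *algorithm* for $n$ periods is an algebraic computation tree. Each step either applies one of $+,-,\times,\div$ to inputs, real constants or earlier results, or branches three ways on the sign of such a number. No admissible input causes a division by zero. The number of operations is the depth of the tree, so bookkeeping on indices is free. Our upper bound also holds on a real RAM, where bookkeeping is charged.

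A *$\rho$-algorithm* returns a number $\hat F$ with $F(n)\le\hat F\le\rho F(n)$. A plan can be priced by (1) in $O(n)$ steps. Our lower bounds therefore also apply to algorithms that return a plan of cost at most $\rho F(n)$.

We use three published results. A *program* is a straight-line computation with $+,-,\times$ and real constants.

**(FT)** (Federgruen and Tzur 1991, §2.) The model can be solved exactly in $O(n)$ space by maintaining a list of periods ranked by their $C$-values, with ties broken by index. The work consists of $O(n)$ searches, insertions and deletions in this list, and $O(n)$ other operations. With a balanced tree the total is $O(n\log n)$.

**(BO)** (Ben-Or 1983.) A subset of $\mathbb R^m$ whose membership problem is decided by a tree of depth $T$ has at most $2^{O(T+m)}$ connected components.

**(BS)** (Baur and Strassen 1983.) If a program of length $\sigma$ computes a polynomial in $m$ variables, then a program of length $O(\sigma+m)$ computes it together with all its first partial derivatives.

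## 2. The Approximation Algorithm

We first find the scale of the optimal cost. Define

$$f_t=\min_{i\le t}\max\{K_i,\ c_{it}d_t\},\qquad B=\max\{K_1,f_1,\dots,f_n\}.$$

The computation of $B$ follows the bottleneck technique of Gabow and Tarjan (1988).

**LEMMA 1.** *We have $B\le F(n)\le2nB$, and $B$ can be computed in $O(n\log\log n)$ time.*

PROOF. An optimal plan pays $K_1$. If it orders the demand of period $t$ in period $i$, it also pays $K_i$ and $c_{it}d_t$. Hence $B\le F(n)$. The plan consisting of period 1 and a minimizer for each $f_t$ has setup cost at most $nB$ and variable cost at most $nB$.

A number $\theta\ge K_1$ satisfies $\theta\ge B$ if and only if

$$d_t\min\{c_{it}:i\le t,\ K_i\le\theta\}\le\theta\quad\text{for all }t.\tag{2}$$

Suppose we are given thresholds $K_1\le\theta_1<\dots<\theta_p=\infty$, and each period $i$ is labeled with the least $g$ such that $K_i\le\theta_g$. One scan then finds the least $g$ with $\theta_g\ge B$ in $O(n+p)$ time, as follows. Start with $g=1$. Keep the smallest $C$-value seen so far for each label, and the smallest value $x$ over all labels up to $g$. At period $t$, record $C(t)$. Then, while $d_t(x+H(t-1))>\theta_g$, increase $g$ and update $x$. Each increase is forced by (2), and inequalities already satisfied remain so.

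We scan twice. Let $\Delta=\lceil n/\log n\rceil$. The first thresholds are $K_1$, $\infty$, and those order statistics of the setup costs, of ranks $\Delta,2\Delta,\dots$, that exceed $K_1$. There are $O(\log n)$ of them. Recursive linear-time selection (Blum et al. 1973) finds them, and binary search assigns the labels, in $O(n\log\log n)$ time.

Either $B=K_1$, or the scan places $B$ between two consecutive thresholds. Fewer than $\Delta$ setup costs lie strictly between these two. Sort them in $O(n)$ time and scan again, using them, the two enclosing thresholds and $\infty$. The labels now take $O(n)$ time. We obtain $\theta'<B\le\theta''$ with no setup cost strictly between $\theta'$ and $\theta''$.

For $\theta'\le\theta<\theta''$ the left side of (2) does not depend on $\theta$. Its maximum $U$ over $t$ is found in $O(n)$ time, and $B=\min\{\theta'',U\}$. □

**LEMMA 2.** *Suppose the setup costs take at most $r$ values, $2\le r=O(n)$, and each period is labeled with its value. Then an optimal plan can be found in $O(n\log r+n\log\log n)$ time and $O(n)$ space.*

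PROOF. Discard period $j$ if some $i<j$ has the same setup cost and $C(i)\le C(j)$. This is a case of Federgruen and Tzur's Lemma 3. Such an $i$ can be chosen among the retained periods, and replacing $j$ by $i$ does not increase (1). One pass performs all the tests, and period 1 is retained.

Add the demand and the holding cost rate of each discarded period to those of the last retained period before it. The result is an instance on the retained periods with the same $C$-values. By (1), the cost of every plan on these periods changes by the same constant.

The retained periods with a given setup cost have strictly decreasing $C$-values. Merging these $r$ lists takes $O(n\log r)$ time and gives every retained period its rank in the order used by (FT). Now run (FT), storing its list as a doubly linked list together with a van Emde Boas (1977) structure on the ranks. Each search, insertion and deletion takes $O(\log\log n)$ time. □

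### Algorithm

*Step 0.* If $\varepsilon<n^{-1/2}$, solve the instance by (FT) and stop. Otherwise compute $B$. If $B=0$, return $\{i:K_i=0\}$.

*Step 1.* Form the grid $(\varepsilon B/2n)(1+\varepsilon/2)^s$, $s=0,1,\dots$, up to the first point that is at least $2nB$. If $K_i\le2nB$, let $K_i'$ be the least grid point that is at least $K_i$. Otherwise let $K_i'=5nB$.

*Step 2.* Use Lemma 2 to return an optimal plan for the setup costs $K'$.

**THEOREM 1.** *For $0<\varepsilon\le1$, the Algorithm returns a plan of cost at most $(1+\varepsilon)F(n)$ in $O(n\log\log n+n\log\min\{n,1/\varepsilon\})$ time and $O(n)$ space.*

PROOF. If Step 0 returns a plan, that plan is optimal and the time is within the bound. Otherwise, by Lemma 1, an optimal plan uses only periods with $K_i\le2nB$. For these periods,

$$K_i\le K_i'\le(1+\varepsilon/2)K_i+\varepsilon B/2n.$$

Under $K'$ that plan costs at most $(1+\varepsilon/2)F(n)+\varepsilon B/2\le(1+\varepsilon)F(n)<5nB$. The plan returned in Step 2 therefore uses no period with $K_i>2nB$. Its true cost is at most its cost under $K'$, and so at most $(1+\varepsilon)F(n)$.

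The grid has $r=O(\varepsilon^{-1}\log n)=O(n)$ points, so $\log r=O(\log\log n+\log(1/\varepsilon))$. Step 1 takes $O(n\log r)$ time by binary search. Lemmas 1 and 2 account for the rest. □

## 3. Exchanging Setup Costs and Unit Costs

Our hard instances imitate the covering of points by weighted intervals. Fix periods $\tau_1<\dots<\tau_W$, and call $1,\dots,W$ the *points*. Give each period $j$ a *weight* $k_j\ge0$ and an *endpoint* $e_j\in\{0,\dots,W\}$. Period $j$ *covers* point $w$ if $j\le\tau_w$ and $w\le e_j$. A period with $k_j=e_j=0$ is *idle*. Period 1 will always be idle.

The corresponding lot sizing instance has no holding costs, no demand outside the periods $\tau_w$, and

$$d_{\tau_w}=M^{\,w+\xi_w},\qquad c_j=M^{-e_j-1/2+\zeta_j},\qquad K_j=k_j+\eta_j.\tag{3}$$

Here $M$ is large. The perturbations $\xi_w,\zeta_j\in(0,1/8)$ and $\eta_j\in(0,1/(4n))$ will be chosen in Lemma 5. Let $V(w)$ be the least total weight of a set of periods covering the points $1,\dots,w$, with $V(w)=\infty$ if there is no such set.

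**LEMMA 3.** *If $M\ge(4n)^4$, then $\min\{V(w),\sqrt M\}\le F(\tau_w)\le V(w)+1/2$.*

PROOF. By (3), $c_jd_{\tau_w}\le M^{-1/4}$ when $w\le e_j$, and $c_jd_{\tau_w}\ge\sqrt M$ when $w>e_j$. A plan either covers all the points $1,\dots,w$ and pays at least $V(w)$ in setups, or pays at least $\sqrt M$ for some demand. Conversely, a lightest cover together with period 1 costs at most $V(w)+1/4+nM^{-1/4}$. □

The *Newton polytope* of a polynomial $\sum_vp_vz^v$ is the convex hull of the exponent vectors $v$ with $p_v\ne0$.

**LEMMA 4.** *If a program of length $\sigma$ computes a nonzero polynomial in $m$ variables, then its Newton polytope has at most $2^{O(\sigma+m)}$ vertices.*

PROOF. See the Appendix.

Now let $\mathcal A$ be a finite set, each element $a$ of which specifies a weight vector $k(a)$ and an endpoint vector $e(a)$. Write $I(a,b)$ for the instance (3) with weights $k(a)$ and endpoints $e(b)$.

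**LEMMA 5** (Exchange lemma). *There is an absolute constant $\gamma$ with the following property. Given a tree of depth $T$, the perturbations can be chosen so that, for all sufficiently large $M$, the set $\mathcal A$ splits into at most $2^{\gamma(T+n)}$ classes, and $I(a,b)$ follows the same path as $I(a,a)$ whenever $a$ and $b$ are in the same class.*

PROOF. Along any path, represent each computed number as a quotient $p/q$ of polynomials in the inputs. This takes at most four program steps per arithmetic operation. On an input that reaches the node in question we have $q\ne0$, so the sign of $p/q$ is that of $pq$. Thus each branch tests the sign of a polynomial, and all the tests on one path are computed by a program of length $O(T)$.

Set the holding costs, and the demands outside the periods $\tau_w$, to zero. Each test becomes a polynomial

$$f(K,z)=\sum_vf_v(K)z^v,\qquad z=(c_1,\dots,c_n,d_{\tau_1},\dots,d_{\tau_W}),$$

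with $m\le2n$ variables $z$. Tests that vanish identically have the same outcome on all our instances, and we ignore them.

The tree and $\mathcal A$ are finite. We can therefore choose $\eta$ so that no nonzero coefficient polynomial $f_v$ of any test vanishes at any of the vectors $k(a)+\eta$. Choose the $\xi_w$ and $\zeta_j$ so that, together with 1, they are linearly independent over the rationals.

In $I(a,b)$ we have $z_i=M^{u_i(b)}$ for the vector $u(b)$ of exponents in (3). By linear independence, $\langle u(b),v\rangle$ takes distinct values at distinct integer vectors $v$. Let $v(f,b)$ be its maximizer among the $v$ with $f_v\ne0$. For all sufficiently large $M$, and all $f$, $a$ and $b$,

$$\text{the sign of }f\text{ on }I(a,b)\text{ equals the sign of }f_{v(f,b)}(k(a)+\eta).\tag{4}$$

Let $\pi(a)$ be the path followed by $I(a,a)$, and let $v(a)=\sum_fv(f,a)$, summed over the tests on $\pi(a)$. Put $a$ and $b$ in the same class if $\pi(a)=\pi(b)$ and $v(a)=v(b)$. In that case

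$$\sum_f\langle u(a),\,v(f,a)-v(f,b)\rangle=0.$$

Every term is nonnegative by the choice of $v(f,a)$, so every term is zero. Hence $v(f,a)=v(f,b)$ for each test on the path. By (4), these tests have the same signs on $I(a,b)$ as on $I(a,a)$, and the two instances follow the same path.

It remains to count the classes. There are at most $3^T$ paths. Fix a path $\pi$ and some $a_0\in\mathcal A$, and let $P(z)$ be the product of the polynomials $f(k(a_0)+\eta,z)$ over the tests on $\pi$. A program of length $O(T)$ computes $P$, and by the choice of $\eta$ no factor has lost a monomial.

The leading monomial of a product is the product of the leading monomials. So if $\pi(a)=\pi$, then $v(a)$ is the unique maximizer of $\langle u(a),\cdot\rangle$ among the exponent vectors of $P$. It is thus a vertex of the Newton polytope of $P$, and Lemma 4 leaves $2^{O(T+n)}$ possibilities for it. □

In the applications we take $M$ large enough for Lemmas 3 and 5, and so large that $\sqrt M$ exceeds each threshold with which an output is compared.

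## 4. Lower Bounds for a Single Horizon

In Theorems 2–4, $\alpha$ and $\beta$ denote positive absolute constants.

**THEOREM 2** (Main theorem). *For every $\rho\ge1$, every $\rho$-algorithm has depth at least $\alpha(n\log\log n)/\rho-\beta n$.*

PROOF. By taking $\beta$ large, we may assume that $n$ is large and that $\rho\le\log\log n$. Put

$$R=\lceil8\rho\rceil,\qquad L=\left\lfloor\frac{\log n}{2\log R}\right\rfloor,\qquad W=\left\lfloor\frac{n-1}{L}\right\rfloor.$$

Then $L\ge\sqrt{\log n}$, $R^L\le\sqrt n\le W$, $WL\ge n/2$ and $W>\rho$.

After period 1 come $W$ blocks of $L$ consecutive periods, and $\tau_s$ is the last period of block $s$. Any remaining periods are idle, so $F(n)=F(\tau_W)$. An element $a\in\mathcal A$ consists of a bijection $a_s$ from block $s$ to the *levels* $\{0,\dots,L-1\}$, for each $s$. Thus $|\mathcal A|=(L!)^W$. A period of block $s$ with level $\ell$ has weight $R^\ell$ and endpoint $\min\{W,\ s+R^\ell-1\}$. It covers the points from $s$ to that endpoint.

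In $I(a,a)$ no period covers more points than its weight. Hence $V(W)\ge W$, and Lemma 3 gives

$$\hat F\ge F(n)\ge W\quad\text{on }I(a,a).\tag{5}$$

Now suppose that $a_s=b_s$ for at most $W/(4\rho)$ blocks $s$. We cover the points of $I(a,b)$ from left to right. Let $s$ be the first uncovered point.

*Case I: $a_s=b_s$.* Take the period of level 0 in block $s$. It has weight 1 and covers $s$.

*Case II: $a_s\ne b_s$.* The two bijections have the same sum, so some period $j$ of the block has $b_s(j)>a_s(j)$. Take $j$. It covers the $R^{b_s(j)}$ points starting at $s$, or all remaining points, and its weight is at most $R^{b_s(j)}/R$.

The chosen intervals are disjoint, and only the last can be cut short at $W$. The numbers $R^{b_s(j)}$ from Case II therefore sum to at most $W+R^L\le2W$, and

$$V(W)\le\frac W{4\rho}+\frac{2W}{R}\le\frac W{2\rho}.$$

By Lemma 3,

$$\hat F\le\rho F(n)\le W/2+\rho/2<W\quad\text{on }I(a,b).\tag{6}$$

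Append to the algorithm a test of the sign of $\hat F-W$. Let $T$ be the resulting depth, and apply Lemma 5. By (5) and (6), any two members of a class agree on more than $W/(4\rho)$ blocks.

Fix one member of a class. Any other member is determined by the set of blocks on which it differs and by its bijections on those blocks. The class therefore has at most $2^W(L!)^{W-W/(4\rho)}$ members. Since the classes exhaust $\mathcal A$ and $L!\ge L^{L/2}$,

$$\gamma(T+n)\ \ge\ \frac W{4\rho}\log L!-W\ \ge\ \frac{WL\log L}{8\rho}-n\ \ge\ \frac{n\log\log n}{32\rho}-n.\qquad\square$$

A different family gives the dependence on $\varepsilon$. Here a single exchanged period is enough.

**THEOREM 3.** *For $0<\varepsilon\le1$, every $(1+\varepsilon)$-algorithm has depth at least $\alpha n\log\min\{n,1/\varepsilon\}-\beta n$.*

PROOF. Let $W=\min\{\lfloor n/3\rfloor,\lfloor1/(2\varepsilon)\rfloor\}$. We may assume $W\ge2$, since otherwise the bound is trivial for large $\beta$. Let $N=n-1-W\ge n/2$. Period 1 is followed by $N$ *free* periods and then by $\tau_1,\dots,\tau_W$. Period $\tau_w$ has weight 1 and endpoint $w$, so it covers only $w$. Let $\mathcal A=\{1,\dots,W\}^N$. Under $a$, free period $j$ has weight $a_j$ and endpoint $a_j$.

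In $I(a,a)$ no period covers more points than its weight, so $\hat F\ge W$. Suppose $b_j>a_j$ for some $j$. In $I(a,b)$, period $j$ and the periods $\tau_w$ with $w>b_j$ form a cover of weight $a_j+W-b_j\le W-1$. Since $\varepsilon W\le1/2$, Lemma 3 gives

$$\hat F\le(1+\varepsilon)(W-1/2)<W.$$

Append a test of the sign of $\hat F-W$, and let $T$ be the resulting depth. Any two distinct elements of $\mathcal A$ can be named $a$ and $b$ so that $b_j>a_j$ for some $j$. Every class of Lemma 5 is therefore a singleton, and $\gamma(T+n)\ge N\log W$. Finally, $\log W\ge\log\min\{n,1/\varepsilon\}-3$. □

**COROLLARY 1.** (a) *For all sufficiently large $n$, and uniformly in $0<\varepsilon\le1$, the least depth of a $(1+\varepsilon)$-algorithm is*

$$\Theta\big(n\log\log n+n\log\min\{n,1/\varepsilon\}\big).$$

(b) *For each fixed $\rho>1$, the least depth of a $\rho$-algorithm is $\Theta(n\log\log n)$.*

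(c) *Algorithms of depth $O(n)$ have worst-case ratio $\Omega(\log\log n)$.*

*The same statements hold for algorithms that return plans.*

PROOF. The upper bounds follow from Theorem 1. For the lower bound in (a), average the bound of Theorem 2 with $\rho=2$ and the bound of Theorem 3. The lower bounds in (b) and (c) follow from Theorem 2. □

## 5. Forward Algorithms

An *all-horizons $\rho$-algorithm* returns numbers $\hat F(t)$ with $F(t)\le\hat F(t)\le\rho F(t)$ for $t=1,\dots,n$. It may read the whole input before answering.

A forward procedure usually returns a last order period $l(t)$ for each $t$. The costs of the resulting zero-inventory policies can all be computed in $O(n)$ steps by Federgruen and Tzur's equation (2). The next theorem therefore applies to any such procedure whose policies are within a factor $\rho$ of optimal.

**THEOREM 4.** *For every finite $\rho\ge1$, which may depend on $n$, every all-horizons $\rho$-algorithm has depth at least $\alpha n\log n-\beta n$.*

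PROOF. We may assume $n\ge6$. Use the layout and the set $\mathcal A$ of Theorem 3, with $W=\lfloor n/3\rfloor$, but make the periods $\tau_w$ idle. Let $R=2\rho$. Under $a$, free period $j$ has weight $R^{a_j}$ and endpoint $a_j$.

In $I(a,a)$, every period covering $w$ has weight at least $R^w$. Hence $\hat F(\tau_w)\ge R^w$ for all $w$. Suppose $b_j>a_j$, and put $w=b_j$. In $I(a,b)$, period $j$ covers $1,\dots,w$ with weight at most $R^{w-1}$. By Lemma 3,

$$\hat F(\tau_w)\le\rho\,(R^{w-1}+1/2)<R^w.$$

Append the $W$ tests of the signs of $\hat F(\tau_w)-R^w$, and let $T$ be the resulting depth. Every class of Lemma 5 is again a singleton, so $\gamma(T+n)\ge N\log W$. □

The algorithm of Federgruen and Tzur attains this bound with $\rho=1$. The saving in Theorem 1 thus depends on having only one horizon to serve.

## 6. Scope of the Results

Theorems 2–4 remain true, with constants depending on $\delta$, if arithmetic is free and only comparisons are counted, provided every number tested or returned is a polynomial of degree at most a fixed $\delta\ge2$ in the data. The polynomial $P$ in Lemma 5 then has degree at most $\delta T$. It has at most $2^{m+\delta T}$ monomials, so Lemma 4 is not needed.

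We do not prove lower bounds for randomized algorithms, or for machines that can take logarithms or integer parts of the data at unit cost. The number $M$ in (3) depends on the algorithm and may be very large. Some freedom in the range of the data is necessary, since Federgruen and Tzur's Proposition 1 gives linear time under fixed bounds on the parameters.

Our single-horizon bounds match when the ratio is bounded. They do not match when $\rho$ grows with $n$. In particular, we show that the best ratio attainable in linear time is $\Omega(\log\log n)$, but we do not determine its order.

## Appendix. Proof of Lemma 4

Let $P=\sum_vp_vz^v$ be the polynomial, and write $D_j=z_j\,\partial/\partial z_j$. Choose $\lambda\in\mathbb R^m$ so that the values $\langle\lambda,v\rangle$ at distinct vertices differ by at least 2. Put

$$Q=\sum_j\lambda_jD_jP,\qquad g=Q/P,\qquad G_j=P\,D_jQ-Q\,D_jP,$$

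so that $D_jg=G_j/P^2$. By two applications of (BS), a program of length $O(\sigma+m)$ computes $P,G_1,\dots,G_m$.

For each vertex $v$, choose an integer vector $u^v$ such that $v$ is the unique maximizer of $\langle u^v,\cdot\rangle$ among the exponent vectors of $P$. Let the positive integer $E$ bound the absolute values of all entries of all the $u^v$. For $M\ge2$ define

$$Y_M=\{z:\ P(z)\ne0,\ \ M^{-E}\le z_j\le M^E\ \text{ and }\ M\,G_j(z)^2\le P(z)^4\ \text{ for all }j\}.$$

On $Y_M$ we have $|D_jg|\le M^{-1/2}$. Membership in $Y_M$ is decided by a tree of depth $O(\sigma+m)$, in which $M$, $M^E$ and $M^{-E}$ are constants. By (BO), $Y_M$ has at most $2^{O(\sigma+m)}$ components, with an absolute constant in the exponent. We show that for large $M$ it has at least one component per vertex.

(i) *Each vertex gives a point of $Y_M$.* Let $z$ be given by $z_j=M^{u^v_j}$. As $M\to\infty$, every other monomial of $P$ is smaller than $z^v$ by a factor of at least $M$. After division by $p_vz^v$, the numbers $P$, $D_jP$, $Q$ and $D_jQ$ equal

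$$1,\qquad v_j,\qquad\langle\lambda,v\rangle,\qquad v_j\langle\lambda,v\rangle,$$

respectively, up to errors $O(1/M)$. Hence $g=\langle\lambda,v\rangle+O(1/M)$ and $D_jg=O(1/M)$. For large $M$ the point lies in $Y_M$, and the points of distinct vertices have $g$-values more than 1 apart.

(ii) *For large $M$, the set $g(Y_M)$ has measure less than 1.* The set $\{(M,y,z):M\ge2,\ z\in Y_M,\ g(z)=y\}$ is semialgebraic. So is its projection $X$ to the $(M,y)$-plane. We use two standard facts of semialgebraic geometry (van den Dries 1998, Chapters 3, 6 and 7).

First, by semialgebraic choice there is a semialgebraic map $z(M,y)$ on $X$ with $z(M,y)\in Y_M$ and $g(z(M,y))=y$. Second, $X$ has a finite cylindrical decomposition into cells such that, on each open cell, this map is continuously differentiable and each $\partial z_j/\partial y$ has constant sign.

For all large $M$, it follows that $g(Y_M)$ consists of finitely many points and at most $J$ open intervals, with $J$ independent of $M$. On each interval, every $z_j(M,\cdot)$ is continuously differentiable and monotone. Differentiating $g(z(M,y))=y$ there gives

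$$1=\sum_j(D_jg)(z)\,\frac{\partial\ln z_j}{\partial y}\ \le\ M^{-1/2}\sum_j\left|\frac{\partial\ln z_j}{\partial y}\right|.$$

Each $\ln z_j$ is monotone and lies in $[-E\ln M,\,E\ln M]$. Integrating shows that the interval has length at most $2mE\,M^{-1/2}\ln M$. The measure of $g(Y_M)$ is at most $J$ times this quantity, which tends to zero.

The function $g$ is continuous on $Y_M$, so it maps each component onto an interval. By (ii), that interval has length less than 1. The points found in (i) therefore lie in distinct components. □
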